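\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Learn}{{\sf Learn}}
\newcommand{\Unlearn}{{\sf Unlearn}}
\newcommand{\aux}{{\sf aux}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Remembering the Undeleted:\\ Sharding Is Optimal for Ticketed Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In ticketed machine unlearning, a curator trains on $n$ realizable examples, keeps $C_s$ bits, and gives each user a ticket of $C_t$ bits. It must later reproduce the result of retraining from its own memory and the examples and tickets of the users who leave. Ghazi et al.\ (COLT 2023) constructed schemes of polylogarithmic space for several families of concept classes, leaving open whether every class has one. We show that the answer is no, and determine the worst-case space complexity up to logarithmic factors. For an explicit class $\HH$ with $\log|\HH|=O(\log^2 n)$, every proper scheme needs $\Omega(n/\log^2 n)$ bits, and every scheme, even an improper one, satisfies $(C_s+1)(C_t+1)=\Omega(n)$. A variant of sharding attains this whole tradeoff for every class. We also show that proper unlearning of halfspaces in fixed dimension $d$ takes $n^{1-\Theta(1/d)}$ bits. The lower bounds allow randomization and approximate unlearning. They come from an attack in which a small coalition, by deleting its own examples, makes membership queries to the data of everyone else.
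\end{abstract}

\section{Introduction}

A service that honors the right to be forgotten must be ready to update its model when users withdraw their data. The usual target, going back to \citet{CY15}, is \emph{perfect retraining}: the updated model should equal the one that training on the remaining data would produce. The service can always meet this target by keeping the training set. It would prefer to keep much less, both to save space and because stored personal data is a liability.

We study this question in the \emph{ticketed} model of \citet{GKKMSZ23}. Fix a finite domain $X$ and a concept class $\HH\subseteq\{0,1\}^X$. A curator receives a dataset $S$ of at most $n$ labeled examples, promised to be \emph{realizable}, i.e., consistent with some concept in $\HH$. It runs an algorithm $\Learn$, which produces a model consistent with $S$, a central state $\aux$ of $C_s$ bits, and a ticket $t_i$ of $C_t$ bits for each user $i$. Later, an arbitrary set $I$ of users present their examples $S_I$ and their tickets. From these and $\aux$, an algorithm $\Unlearn$ must produce the model of $\Learn(S\setminus S_I)$. The set $I$ may be empty, so $C_s$ also pays for storing the model. We call such a scheme \emph{proper} if its models belong to $\HH$, as \citet{GKKMSZ23} require. We also consider improper schemes, whose models are arbitrary functions.

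\paragraph{The power of tickets.}
A scheme is \emph{space-efficient} if $C_s$ and $C_t$ are polynomial in $\log n$, $\log|X|$ and $\log|\HH|$. \citet{GKKMSZ23} showed that without tickets even point functions have no space-efficient scheme, while with tickets there are such schemes for point functions, thresholds, parities, and all intersection-closed classes. Their lower bound for the ticketed model says only that the space cannot stay bounded as $n$ grows. This leaves open the most basic question about the model:
\begin{center}
\emph{Does every concept class admit a space-efficient ticketed scheme?}
\end{center}

\paragraph{Why realizability is an obstacle to lower bounds.}
A memory lower bound usually exhibits requests whose correct answers spell out a long secret. On realizable data, however, the target concept is consistent with what remains after \emph{every} request. Consistency alone therefore forces the curator to reveal nothing beyond this one concept. Any further information must come from the retraining requirement, and the designer of the scheme chooses the learning rule that is retrained. An improper learner has even more freedom. For example, it can memorize a few troublesome examples and train on the others separately.

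\subsection{Our contributions}

\paragraph{Perfect retraining forces large memory.}
Our starting point is an idea of \citet{CKNS26}: under perfect retraining, a small coalition can use its own deletions to select queries about the \emph{undeleted} data. They used it to attack privacy, with tasks that are designed to answer the selected queries. We show how to make any consistent learner with a short model answer such queries. All the answers are computed from $\aux$ and the few tickets of the coalition, so these strings must be long.

\begin{theorem}[informal]\label{thm:main}
For every large $n$ there is an explicit class $\HH$, with $\log|X|=O(\log n)$ and $\log|\HH|=O(\log^2n)$, such that
\begin{enumerate}
\item[(1)] Every proper scheme for $\HH$ satisfies $C_s+C_t\log^2n=\Omega(n)$.
\item[(2)] Every scheme for $\HH$, proper or not, satisfies $(C_s+1)(C_t+1)=\Omega(n)$.
\end{enumerate}
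\end{theorem}

Item~(1) answers the question above: in general, a proper scheme cannot do much better than storing the dataset. Item~(2) shows that allowing arbitrary models still leaves a cost of $\Omega(\sqrt n)$ bits.

\begin{remark}
Both items hold for randomized schemes that fail to be consistent with probability $1/10$ and that match retraining only up to total variation distance $1/10$. If the learner may also misclassify $\tau$ training examples, then $(C_s+1)(C_t+1)=\Omega(n/(\tau+1)^2)$. See Appendix~\ref{app:main}.
\end{remark}

\paragraph{Sharding is optimal.}
A familiar way to support deletions is to split the data into shards and train one model per shard \citep{SISA}. A suitable version of this method matches item~(2) along the entire tradeoff.

\begin{theorem}[informal]\label{thm:shardInformal}
For every class $\HH$ and every $1\le L\le n$ there is a deterministic improper scheme with $C_s=\tilde O(n/L)$ and $C_t=\tilde O(L)$, where $\tilde O$ hides factors polynomial in $\log(n|X||\HH|)$.
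\end{theorem}

Thus the worst-case value of $\max\{C_s,C_t\}$ is $\tilde\Theta(n)$ for proper schemes and $\tilde\Theta(\sqrt n)$ for improper ones.

\paragraph{Natural classes are hard too.}
The difficulty is not limited to a specially built class.

\begin{theorem}[informal]\label{thm:natural}
Measure space by $\max\{C_s,C_t\}$.
\begin{enumerate}
\item[(1)] Fix $d\ge10$. For halfspaces over the grid $\{-n^2,\dots,n^2\}^d$, proper schemes need space $\Omega\big(n^{1-1/(\lfloor d/2\rfloor-3)}\big)$, and space $O\big(n^{1-1/(d+1)}\log n\big)$ suffices.
\item[(2)] For decision lists over $O(\log^2n)$ Boolean variables, even improper schemes need space $\Omega\big((n/\log n)^{1/3}\big)$.
\end{enumerate}
\end{theorem}

By Theorems~\ref{thm:shardInformal} and~\ref{thm:natural}, properness costs a polynomial factor already for halfspaces in dimension~12. We do not determine the exact exponent for halfspaces. Our improper lower bounds use classes whose VC dimension we bound only by $O(\log^2n)$, and the improper case of constant VC dimension remains open.

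\subsection{A survey of prior bounds}

\paragraph{Bounds in the ticketed model.}
The closest work is that of \citet{CGRSS25}, who focus on \emph{realizability testing}: the curator must report whether the remaining data is realizable. They give ticketed schemes whose space is controlled by the star number. They also prove ticketed lower bounds, including $\Omega(\eps n^{1-\eps})$ for a class of Littlestone dimension $O(1/\eps)$ and a bound for high-dimensional halfspaces, and they derive bounds for empirical risk minimization through white-box reductions. We borrow from them the accounting step in which all requests come from one small set of users, whose tickets then encode a secret. Realizability testing is hard only when the initial dataset is not realizable, and empirical risk minimization is a proper task. To our knowledge, no superlogarithmic ticketed lower bound was known under the realizability promise for a class with polylogarithmic $\log|X|$ and $\log|\HH|$, for either proper or improper schemes.

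\paragraph{Bounds on central or total memory.}
\citet{GKKMSZ23} and \citet{CGRSS25} also prove lower bounds without tickets. \citet{RSS26} bound the information that a given learning rule must memorize in order to support deletions, and \citet{JSM26} bound the total state needed for a fixed training pipeline. Bounds of this kind do not rule out short tickets, since $n$ short tickets can jointly hold the whole dataset.

\paragraph{Attacks on undeleted data.}
In the attacks of \citet{CKNS26}, which build on those of \citet{JRSS23}, the surviving records of a coalition determine which counting queries the curator answers about the other records. There, accuracy alone makes each answer informative. We replace that feature by two classical tools. One is Occam's razor \citep{BEHW87}. The other is the generator of \citet{NW94}, with the weak-design property of \citet{RRV02} that \citet{HR03} established for polynomials.

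\section{Attacks}\label{sec:attacks}

This section gives an informal account of the attacks. Complete proofs appear in Appendices~\ref{app:main} and~\ref{app:half}.

\subsection{Membership queries from deletions}

Let the undeleted users hold a sparse random set $P\subseteq X$, with all labels equal to 0. The coalition holds examples labeled 1. Suppose that models can be described by $\ell$ bits, where $\ell=\log|\HH|$ for a proper scheme and $\ell=C_s$ in general, and let $m$ be a large constant multiple of $\ell$.

Assume that for each $x\in X$ the coalition holds a sublist $Q_x$ of $m$ examples, with the following property: when $x$ is uniform, the points of $Q_x$ together with $x$ are $m+1$ independent draws from some hidden distribution $\mu$. To test whether $x\in P$, the attacker proceeds as follows.
\begin{enumerate}
\item Delete all of the coalition's examples except for $Q_x$.
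\item Obtain the updated model $h$.
\item Guess that $x\in P$ if and only if $h(x)=0$.
\end{enumerate}
If $x\in P$ then $h(x)=0$, by consistency. For a uniform $x$, perfect retraining means that $h$ could have been computed from $Q_x$ and $P$ alone. It is a short description that fits $m\gg\ell$ positive examples drawn from $\mu$, so it is likely to be positive on the fresh draw $x$. The attacker therefore obtains a set that contains $P$ and misses most of $X$. Describing such a set takes $\Omega(|P|)$ bits, and hence
\begin{equation}\label{eq:informal}
C_s+(\text{size of the coalition})\cdot C_t=\Omega(|P|).
\end{equation}
Here the different requests are alternative runs of $\Unlearn$ from the same state, so the scheme only has to support a single request.

It remains to construct the coalition. For the initial dataset to be realizable, $\HH$ must contain a concept that covers the entire coalition and is sparse enough to miss $P$.

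\paragraph{Reducing the size of the class.}
We could let $\mu$ be uniform on $M\gg m$ independent random points, one of which is $x$. Then $Q_x$ need not depend on $x$. But $\HH$ would have to cover an arbitrary set of $m$ points, so $\log|\HH|$ would exceed $\ell$ and the bound would say nothing about space efficiency. We should instead generate the $M$ points from a short seed. Now, to move one of the points to $x$, the attacker must change the seed. For a typical generator this also moves all the other points, and the coalition would have to hold every value that they can take.

\paragraph{Reducing the size of the coalition.}
The Nisan--Wigderson generator avoids this problem. Its seed is a table of $O(\log^2n)$ bits, and each of the $M$ points is read from $O(\log n)$ cells of the table. Two points typically share only $O(1)$ cells. We can thus set one point to any $x\in X$ by overwriting its cells, while a typical other point ranges over only $O(1)$ values. The coalition holds all of these values for $m$ random points, so its size is $O(m)=O(\ell)$, and it is covered by a sparse concept with a description of $O(\log^2 n)$ bits. Substituting into~\eqref{eq:informal} gives both items of Theorem~\ref{thm:main}.

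\subsection{Halfspaces}

For proper learners, a symmetry can take the place of Occam's razor. We split the weight vector of a halfspace into two sides. The target concept uses one side and is zero on the other. On the unused side the coalition holds many homogeneous linear equations, all satisfied by zero. By deleting most of them, it opens up a single direction $x$ on that side, unless an undeleted example blocks this direction. The retrained learner cannot tell which side belonged to the target. For a random $x$ it therefore uses the new direction about half of the time or more, and in doing so reveals that $x$ is not blocked.

\section{Algorithms matching the lower bounds}

Both schemes in this section are deterministic and reproduce retraining exactly.

\subsection{Sharding}

Usually the shards are fixed at training time and their models vote. To obtain a consistent model, we instead shard the \emph{domain} and use each model on its own region. Keeping the shards small then requires a partition that depends on the data, so retraining may change the partition as well. We handle this with tickets that describe the siblings along a path in a tree, as in the tree-based scheme of \citet{GKKMSZ23}.

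\begin{theorem}\label{thm:shard}
Let $|X|\ge2$, let $r=\lceil\log_2|X|\rceil$, and let $L\in[n]$. Every class $\HH\subseteq\{0,1\}^X$ has an improper scheme with
\[
C_s=O\Big(\frac{rn}{L}\log(n|X||\HH|)\Big)\qquad\text{and}\qquad C_t=O\big(rL\log(n|X|)\big).
\]
\end{theorem}

\begin{proof}
View $X$ as a subset of $\{0,1\}^r$. Call a prefix $v$ \emph{heavy} if more than $L$ distinct points of $S$ begin with $v$. A \emph{shard} is a prefix that is not heavy, but all of whose proper prefixes are heavy. Every $x\in X$ begins with exactly one shard. There are at most $n/L$ heavy prefixes of each length, and none of length $r$, so there are at most $1+rn/L$ shards. The \emph{content} of a shard is the list of its at most $L$ distinct points, with their labels and multiplicities.

For each shard $v$, let $h_v$ be the first concept in a fixed ordering of $\HH$ that is consistent with the content of $v$. The model maps $x$ to $h_v(x)$, where $v$ is the shard of $x$. It is consistent with $S$. The state $\aux$ lists each shard $v$, its number of distinct points, and $h_v$. The ticket of an example at $x$ lists the names and contents of the shard of $x$ and of all shards whose parent is a prefix of $x$. These are at most $2r$ shards, so the space bounds hold.

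Given a request, call a shard \emph{known} if it appears in a presented ticket. Every shard that loses an example is known. Hence $\Unlearn$ can compute the new number of distinct points in every old shard, and so also under every old heavy prefix. Deletions create no heavy prefixes. Thus $\Unlearn$ can find the new shards, and each new shard $v$ is of one of two kinds.
\begin{enumerate}
\item[(1)] $v$ is an old shard. If it is known, recompute $h_v$. Otherwise its content is unchanged, and $h_v$ is in $\aux$.
\item[(2)] $v$ used to be heavy. Let $u$ be an old shard that extends $v$. The parent of $u$ was heavy. It equals or extends $v$, so it is no longer heavy. Some deleted point therefore begins with the parent of $u$, and $u$ is known. As this holds for all such $u$, we obtain the content of $v$ and can compute $h_v$.
\end{enumerate}
This recovers the model of $\Learn(S\setminus S_I)$.
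\end{proof}

\subsection{A proper scheme for halfspaces}

A small request can bring only a few new support vectors into play, and a large request comes with many tickets. We make the first observation precise with the sampling argument of \citet{CS89}, as used by \citet{Mat95}. We exploit the second with the information dispersal method of \citet{Rab89}.

\begin{theorem}\label{thm:halfUB}
Fix $d$, and let $\HH$ consist of the functions $x\mapsto\mathbf 1[\langle z,x\rangle>\theta]$ on $X=\{-n^2,\dots,n^2\}^d$, for $z\in\R^d$ and $\theta\in\R$. There is a proper scheme for $\HH$ with $C_s=O(\log n)$ and $C_t=O(n^{1-1/(d+1)}\log n)$.
\end{theorem}

\begin{proof}
Let $S=((x_i,y_i))_{i\in V}$, where $V=\{1,\dots,|S|\}$. For $J\subseteq V$, let $z(J)\in\R^{d+1}$ be the unique vector of minimum Euclidean norm with
\[
(2y_i-1)\langle z(J),(x_i,1)\rangle\ge1\qquad\text{for all }i\in J.
\]
These constraints are feasible by realizability. The model is $x\mapsto\mathbf 1[\langle z(V),(x,1)\rangle>0]$.

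By the KKT conditions and Carath\'eodory's theorem for cones, there is $B\subseteq J$ with $|B|\le d+1$ and $z(B)=z(J)$. Let $B(J)$ be the first such set in a fixed ordering of the subsets of $V$. Then
\begin{equation}\label{eq:stable}
B(J)\subseteq J'\subseteq J\quad\Longrightarrow\quad z(J')=z(J)\ \text{ and }\ B(J')=B(J).
\end{equation}
Indeed, $z(J)$ is feasible for $J'$ and is optimal already for $B(J)$. So every candidate for $B(J')$ is a candidate for $B(J)$, and $B(J)$ is one of them.

For each power of two $k\le n$, let $\mathcal B_k=\{B(V\setminus I):|I|<2k\}$. Let $R\subseteq V$ include each index independently with probability $1/(2k)$. If $B=B(V\setminus I)$ with $|I|<2k$, then~\eqref{eq:stable} gives
\[
\Pr[B(R)=B]\ge\Pr[B\subseteq R\subseteq V\setminus I]\ge(2k)^{-(d+1)}\Big(1-\frac1{2k}\Big)^{2k-1}\ge\frac{(2k)^{-(d+1)}}{e}.
\]
These events are disjoint for distinct $B$, so $|\mathcal B_k|\le e(2k)^{d+1}$. Let $U_k$ be the union of the sets in $\mathcal B_k$. Its indices and examples fit in a string of fixed length $O(\min\{n,k^{d+1}\}\log n)$. Cut this string into $k$ pieces, and regard them as the coefficients of a polynomial of degree less than $k$ over a field of characteristic two with more than $n$ elements. The ticket of user $i$ contains $i$ and, for each $k$, the value of this polynomial at the $i$th field element. Its length is
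\[
\sum_{k=1,2,4,\dots}O\Big(\big(\min\{n/k,\,k^d\}+1\big)\log n\Big)=O\big(n^{1-1/(d+1)}\log n\big).
\]

The state $\aux$ holds the examples in $B(V)$, which answers the empty request. If $k\le|I|<2k$, then $\Unlearn$ recovers the examples in $U_k$ by interpolation and computes $z(U_k\setminus I)$. Since $B(V\setminus I)\subseteq U_k\setminus I\subseteq V\setminus I$, this vector equals $z(V\setminus I)$ by~\eqref{eq:stable}.
\end{proof}

\appendix

\section{An attacker controlling $O(\ell)$ points}\label{app:main}

Here we prove Theorem~\ref{thm:main} and item~(2) of Theorem~\ref{thm:natural}, for the following relaxed notion of a scheme.

\begin{definition}[Ticketed schemes]\label{def:scheme}
Fix $X$, $\HH$, $n$, an integer $\tau\ge0$, and $\gamma\ge0$. A sequence of examples is \emph{valid} if it has length at most $n$ and is consistent with a concept in $\HH$. A \emph{$(\tau,\gamma)$-scheme} is a pair of randomized algorithms with independent coins. On a valid $S$, algorithm $\Learn$ returns a model $h\in\{0,1\}^X$, a state $\aux\in\{0,1\}^{C_s}$, and a ticket $t_i\in\{0,1\}^{C_t}$ for each example. For every valid $S$ we require:
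\begin{itemize}
\item {\bf Accuracy.} With probability at least $1-\gamma$, the model $h$ errs on at most $\tau$ examples of $S$.
\item {\bf Retraining.} For every set $I$ of positions, possibly empty, the model $\Unlearn(I,S_I,\aux,(t_i)_{i\in I})$ is within total variation distance $\gamma$ of the model of $\Learn(S\setminus S_I)$. The former distribution is over the coins of both algorithms, and $S\setminus S_I$ keeps the order of $S$.
\end{itemize}
The scheme is \emph{proper} if $\Learn$ always returns $h\in\HH$. For a valid $T$, we write $f_T(x)$ for the probability that the model of $\Learn(T)$ labels $x$ by 0.
\end{definition}

The schemes of \citet{GKKMSZ23} are deterministic proper $(0,0)$-schemes. The $(\eps,\delta)$-unlearning condition of \citet{CGRSS25} implies our retraining condition with $\gamma=\eps+\delta$.

We use a standard maximal inequality twice: once as Occam's razor, and once to turn a membership test into a memory bound.

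\begin{lemma}\label{lem:select}
Let $V_1,\dots,V_m$ be independent, and let $\FF$ be a finite family of functions $F(j,v)$ with values in $[0,1]$. For a fixed $F$, put $\Delta(F)=\frac1m\sum_{j}\big(F(j,V_j)-\Ex F(j,V_j)\big)$. Every random element $\hat F$ of $\FF$, however it depends on $V_1,\dots,V_m$, satisfies $|\Ex\Delta(\hat F)|\le\sqrt{\ln|\FF|/(2m)}$.
\end{lemma}

\begin{proof}
For every real $\lambda$, Jensen's inequality and Hoeffding's lemma give
\[
e^{\lambda\Ex\Delta(\hat F)}\le\sum_{F\in\FF}\Ex e^{\lambda\Delta(F)}\le|\FF|\,e^{\lambda^2/(8m)}.
\]
Take $\lambda=4m\,\Ex\Delta(\hat F)$.
\end{proof}

\begin{lemma}\label{lem:memory}
Let $w$ be uniform in $[W]^N$, and let $\omega$ be independent of $w$. Let $\phi:[N]\times[W]\to[0,1]$ be a random function that always lies in a family of at most $2^{B+1}$ functions determined by $\omega$. Suppose that
\[
\Ex\Big[\frac1N\sum_{u\in[N]}\phi(u,w_u)\Big]-\Ex\Big[\frac1{NW}\sum_{x\in[N]\times[W]}\phi(x)\Big]\ge\eta>0.
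\]
Then $B+1\ge2\eta^2N$.
\end{lemma}

\begin{proof}
Condition on $\omega$, apply Lemma~\ref{lem:select} to $w_1,\dots,w_N$, and average over $\omega$. This gives $\eta\le\sqrt{(B+1)\ln2/(2N)}$.
\end{proof}

\begin{definition}[The class $\HH_n$]\label{def:class}
Let $r=3\lceil\log_2n\rceil$ and $X=\{0,1\}^r$. Let $b$ be a prime with $r\le b\le2r$, so that $1,\dots,r$ are distinct in $\F_b$. Let $k$ be the least integer with $b^k\ge n$, and let $K$ be the set of the $M=b^k$ polynomials of degree less than $k$ over $\F_b$.

A \emph{table} is a function $E:[r]\times\F_b\to\{0,1\}$. For $p\in K$, write
\[
E[p]=\big(E(1,p(1)),\dots,E(r,p(r))\big)\in X.
\]
For $x\in X$, let $E^{p\gets x}$ be the table obtained by writing $x_i$ in cell $(i,p(i))$ for each $i\in[r]$. Define
\[
G(E,p,p')=\{E^{p\gets x}[p']:x\in X\}.
\]
The concept $c_{E,p}$ is the indicator of $\bigcup_{p'\ne p}G(E,p,p')$, and $\HH_n$ is the set of all such concepts.
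\end{definition}

Note that $n\le M<bn$ and $\log_2|\HH_n|\le rb+\log_2M=O(\log^2n)$. The next lemma is the weak-design bound for polynomials \citep{HR03}. We include its short proof, which works for every degree bound $k$.

\begin{lemma}\label{lem:design}
For all $E$ and $p$ we have $\sum_{p'\ne p}|G(E,p,p')|\le3M$.
\end{lemma}

\begin{proof}
A string $y$ lies in $G(E,p,p')$ exactly when $y_i=E(i,p'(i))$ for all $i$ with $p'(i)\ne p(i)$. Hence $|G(E,p,p')|$ is the number of sets $A\subseteq[r]$ on which $p'-p$ vanishes. At most $Mb^{-|A|}$ nonzero polynomials in $K$ vanish on a given $A$ (none, if $|A|\ge k$). The sum is therefore at most $M\sum_Ab^{-|A|}=M(1+1/b)^r\le eM$.
\end{proof}

\begin{theorem}\label{thm:formal}
Let $n$ be sufficiently large, and consider a $(\tau,\frac1{10})$-scheme for $\HH_n$. Let $\ell=C_s$; if the scheme is proper, one may instead take $\ell=\lceil\log_2|\HH_n|\rceil$. Then
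\[
C_s+(\ell+\tau+1)(C_t+1)\ge10^{-6}\cdot\frac{n}{\tau+1}.
\]
\end{theorem}

\begin{corollary}
Every $(\tau,\frac1{10})$-scheme for $\HH_n$ has $(C_s+1)(C_t+1)=\Omega(n/(\tau+1)^2)$, because $C_s+\tau+1\le(C_s+1)(\tau+1)$. Every proper $(0,\frac1{10})$-scheme for $\HH_n$ has $C_s+C_t\log^2n=\Omega(n)$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
Put $\gamma=1/10$ and $m=100(\ell+\tau+1)$. If $600m>n$, then $\ell+\tau+1>n/60000$ and we are done. So assume that $600m\le n$. Let $N$ be the power of two with $\frac n{4(\tau+1)}<N\le\frac n{2(\tau+1)}$, and identify $X$ with $[N]\times[W]$. For large $n$ we have $W=2^r/N\ge n^2\ge300M$.

\medskip\noindent{\bf The dataset.}
Choose a table $E$, polynomials $p_0,p_1,\dots,p_m\in K$, and a vector $w\in[W]^N$, all uniformly and independently. The attacker's information is $\omega=(E,p_0,\dots,p_m)$. Let $P=\{(u,w_u):u\in[N]\}$, and let $D$ list $\tau+1$ copies of each point of $P$, in sorted order, with label 0. For $j\in[m]$, let $G_j$ list the points of $G(E,p_0,p_j)$, in sorted order, with label 1. The dataset is the concatenation
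\[
S=(G_1,\dots,G_m,D).
\]
The coalition holds $G_1,\dots,G_m$. A point that occurs in several of these lists gives a separate example in each. Call the outcome \emph{good} if
\begin{enumerate}
\item[(i)] $p_0\notin\{p_1,\dots,p_m\}$,
\item[(ii)] $\sum_j|G_j|\le300m$, and
\item[(iii)] $c_{E,p_0}$ is zero on $P$.
\end{enumerate}
Condition (i) fails with probability at most $m/M\le0.01$. By Lemma~\ref{lem:design}, $\sum_j|G_j|\,\mathbf 1[p_j\ne p_0]$ has expectation at most $3m$. By Markov's inequality, the probability that (i) holds and (ii) fails is at most $0.01$. The concept $c_{E,p_0}$ has at most $3M$ positive points, and each lies in $P$ with probability $1/W$, so (iii) fails with probability at most $0.01$. The outcome is thus good with probability at least $0.97$. In that case $S$ is valid: it is consistent with $c_{E,p_0}$, and its length is at most $300m+(\tau+1)N\le n$.

\medskip\noindent{\bf The requests.}
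For $x\in X$, let $I_x$ delete from each $G_j$ all examples except the one at $E^{p_0\gets x}[p_j]$. The remaining dataset is
\[
T_x=\big((E^{p_0\gets x}[p_1],1),\dots,(E^{p_0\gets x}[p_m],1),\,D\big).
\]
If the outcome is not good, set $\phi\equiv0$. Otherwise run $\Learn(S)$ once, and let $\phi(x)$ be the probability, over the coins of $\Unlearn$, that the model returned on request $I_x$ labels $x$ by 0. For every good $(\omega,w)$ and every $x$, the retraining condition gives
\begin{equation}\label{eq:retrain}
\big|\Ex[\phi(x)\mid\omega,w]-f_{T_x}(x)\big|\le\gamma.
\end{equation}
The positions $I_x$ and the examples $S_{I_x}$ depend only on $\omega$ and $x$. Hence, given $\omega$, the function $\phi$ is either zero or is determined by $\aux$ and the coalition's tickets, of which there are at most $300m$. It therefore lies in a family of at most $2^{B+1}$ functions determined by $\omega$, where $B=C_s+300mC_t$.

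\medskip\noindent{\bf Points of $P$.}
Suppose that the outcome is good and $x\in P$. A model that labels $x$ by 1 errs on at least $\tau+1$ examples of $T_x$, so $f_{T_x}(x)\ge1-\gamma$. By~\eqref{eq:retrain},
\begin{equation}\label{eq:members}
\Ex\Big[\frac1N\sum_u\phi(u,w_u)\Big]\ge0.97\,(1-2\gamma)>0.77.
\end{equation}

\medskip\noindent{\bf A short description of the model.}
For every sequence $T$ we define a random function $g_T:X\to[0,1]$. If $T$ is not valid, set $g_T\equiv0$. Otherwise run $\Learn(T)$ with fresh coins, obtaining a model $h$ and a state $\aux'$. When $\ell=C_s$, let $g_T(x)$ be the probability that $\Unlearn$, on the empty request with state $\aux'$, returns a model that labels $x$ by 0. When the scheme is proper and $\ell=\lceil\log_2|\HH_n|\rceil$, let $g_T=1-h$. In both cases all the functions $g_T$ lie in one fixed family of size at most $2^{\ell+1}$, and
\begin{equation}\label{eq:summary}
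|\Ex g_T(x)-f_T(x)|\le\gamma\qquad\text{for every valid $T$ and every $x$}.
\end{equation}
If $T$ begins with examples $(y_1,1),\dots,(y_m,1)$, then
\begin{equation}\label{eq:empirical}
\Ex\Big[\frac1m\sum_{j=1}^m g_T(y_j)\Big]\le\frac\tau m+2\gamma.
\end{equation}
For invalid $T$ this is trivial. For valid $T$ it follows from~\eqref{eq:summary}, since accuracy gives $\frac1m\sum_jf_T(y_j)\le\frac\tau m+\gamma$.

\medskip\noindent{\bf Uniform points.}
Let $x\in X$ be uniform and independent of everything else, and put $E'=E^{p_0\gets x}$. In this step we do not condition on the outcome being good. For any fixed $p_0,\dots,p_m$ and $w$, the table $E'$ is uniform. Hence $E',w,p_0,\dots,p_m$ are mutually independent. Moreover,
\[
x=E'[p_0]\qquad\text{and}\qquad T_x=\big((E'[p_1],1),\dots,(E'[p_m],1),\,D\big).
\]
In particular, $p_0$ is independent of the pair $(E',g_{T_x})$. Condition on $E'$ and $w$, and apply Lemma~\ref{lem:select} to $p_1,\dots,p_m$ and the functions $(j,p)\mapsto g(E'[p])$, where $g$ ranges over the fixed family above. Together with~\eqref{eq:empirical}, this yields
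\[
\Ex\,g_{T_x}(x)=\Ex\Big[\frac1M\sum_{p\in K}g_{T_x}(E'[p])\Big]\le\frac\tau m+2\gamma+\sqrt{\frac{(\ell+1)\ln2}{2m}}\le0.27.
\]
On good outcomes $T_x$ is valid, so~\eqref{eq:retrain} and~\eqref{eq:summary} both apply. On other outcomes $\phi\equiv0$. Therefore
\begin{equation}\label{eq:uniform}
\Ex\,\phi(x)\le\Ex\,g_{T_x}(x)+2\gamma\le0.47.
\end{equation}

\medskip\noindent{\bf The memory bound.}
By~\eqref{eq:members} and~\eqref{eq:uniform}, Lemma~\ref{lem:memory} applies with $\eta=0.3$. Thus
\[
C_s+300mC_t+1\ge0.18N>\frac{0.045\,n}{\tau+1}.
\]
The left side is at most $30000\big(C_s+(\ell+\tau+1)(C_t+1)\big)$, which proves the theorem.
\end{proof}

If each point also records the cells it was read from, then the concepts become decision lists. (A decision list tests a sequence of literals and outputs the label attached to the first true one, or a default label.) The cost is that the attack reaches only a $1/M$ fraction of the undeleted points.

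\begin{theorem}\label{thm:lists}
Let $r$ and $b$ be as in Definition~\ref{def:class}. Every $(0,\frac1{10})$-scheme for decision lists over $2rb=O(\log^2n)$ variables satisfies $(C_s+1)^2(C_t+1)=\Omega(n/\log n)$.
\end{theorem}

\begin{proof}
We follow the proof of Theorem~\ref{thm:formal} with $\tau=0$, $\ell=C_s$ and $m=100(C_s+1)$. We may assume that $200bm\le n$, since otherwise $C_s+1=\Omega(n/\log n)$. This time let $k$ be the least integer with $M=b^k\ge100m$. Then $M<100bm\le n/2$. Also $k\le r$, so distinct polynomials in $K$ differ somewhere on $[r]$. Let $N$ be the power of two with $\frac n{4M}<N\le\frac n{2M}$, and identify $\{0,1\}^r$ with $[N]\times[W]$. Again $W\ge n^2\ge300M$.

Index the variables by $[r]\times\F_b\times\{0,1\}$. For $p\in K$ and $y\in\{0,1\}^r$, let $\iota(p,y)$ be the assignment whose true variables are $(i,p(i),y_i)$ for $i\in[r]$. Draw $\omega$ as before, and draw an independent uniform $w^p\in[W]^N$ for each $p\in K$. The list $G_j$ now holds the points $\iota(p_j,y)$ for $y\in G(E,p_0,p_j)$, with label 1. The list $D$ holds the $MN\le n/2$ points $\iota(p,(u,w^p_u))$, ordered by $(p,u)$, with label 0.

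The role of $c_{E,p_0}$ is played by the following decision list. If some variable $(i,a,\sigma)$ with $a\ne p_0(i)$ and $\sigma\ne E(i,a)$ is true, output 0. Otherwise, if some variable $(i,a,\sigma)$ with $a\ne p_0(i)$ is true, output 1. Otherwise output 0. This list labels $\iota(p,y)$ by 1 exactly when $p\ne p_0$ and $y\in G(E,p_0,p)$. By Lemma~\ref{lem:design} there are at most $3M$ such points, and each lies in $D$ with probability $1/W$. So the outcome is still good with probability at least $0.97$, and good outcomes give valid datasets.

Use the same requests $I_x$, but define $\phi(x)$ by evaluating the returned model at $\iota(p_0,x)$. Inequality~\eqref{eq:members} holds with $w=w^{p_0}$, because the points $\iota(p_0,(u,w^{p_0}_u))$ lie in $D$. For a uniform $x$, the surviving positive points are $\iota(p_j,E'[p_j])$ for $j\in[m]$, and the test point is $\iota(p_0,E'[p_0])$. Conditioning on $E'$ and on all the vectors $w^p$, the proof of~\eqref{eq:uniform} applies with $\iota(p,E'[p])$ in place of $E'[p]$. Finally, $w^{p_0}$ is uniform and independent of $\omega$, so Lemma~\ref{lem:memory} gives $C_s+300mC_t+1\ge0.18N=\Omega(n/(bm))$. Multiplying by $m$ completes the proof.
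\end{proof}

\section{Halfspaces in fixed dimension}\label{app:half}

The following theorem and Theorem~\ref{thm:halfUB} give item~(1) of Theorem~\ref{thm:natural}.

\begin{theorem}\label{thm:halfLB}
Fix $d\ge10$. Every proper $(0,\frac1{10})$-scheme for halfspaces over $\{-n^2,\dots,n^2\}^d$ satisfies
\[
C_s+n^{1/(\lfloor d/2\rfloor-3)}\,C_t=\Omega(n),
\]
where the hidden constant depends on $d$.
\end{theorem}

\begin{proof}
Let $n$ be large, and put $\gamma=1/10$, $k=\lfloor d/2\rfloor-1\ge4$, $q=\lceil(100kn)^{1/(k-2)}\rceil$ and $N=\lfloor n/4\rfloor$. As in the construction of \citet{Beh46}, the pigeonhole principle gives an integer $R\le kq^2$ such that at least $q^{k-2}/k\ge100n$ points of $[q]^k$ have squared norm $R$. Let $A$ consist of $100N$ of them, and identify $A$ with $[N]\times[100]$. Distinct $a,a'\in A$ satisfy $\langle a,a'\rangle\le R-1$.

\medskip\noindent{\bf The examples.}
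Write the first $2(k+1)$ coordinates of a weight vector $z\in\R^d$ as $(\lambda_0,v_0,\lambda_1,v_1)$, with $\lambda_s\in\R$ and $v_s\in\R^k$. We specify a point by its inner product with $z$, viewed as a linear form in $z$. Let $\Lambda=2kq+2$.
\begin{itemize}
\item The \emph{anchor} is the point with form $\lambda_0+\lambda_1$, labeled 1.
\item For $s\in\{0,1\}$, $i\in[k]$ and $\sigma\in[q]$, the \emph{pin} $(s,i,\sigma)$ is the pair of points with forms $\pm\Lambda(v_{s,i}-\sigma\lambda_s)$, both labeled 0.
\item For $s\in\{0,1\}$ and $a\in A$, the \emph{blocker} $\beta(s,a)$ is the point with form $\Lambda\big(\langle v_s,a\rangle-(R-1)\lambda_s\big)$.
\end{itemize}
All coordinates are integers of magnitude $O(q^3)=O(n^{3/2})$, so these points lie in the grid.

We claim the following. Let $a_0,a_1\in A$, and let a halfspace $(z,\theta)$ be consistent with the anchor and with the pins $(s,i,a_{s,i})$ for all $s$ and $i$. Then it labels at least one of $\beta(0,a_0)$ and $\beta(1,a_1)$ by 1.

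To see this, note that any pin forces $\theta\ge0$. The anchor then gives a side $s$ with $\lambda_s>\theta/2\ge0$. The pins on that side give $|v_{s,i}-a_{s,i}\lambda_s|\le\theta/\Lambda<2\lambda_s/\Lambda$ for all $i$. Hence $\langle v_s,a_s\rangle\ge R\lambda_s-2kq\lambda_s/\Lambda$, and
\[
\langle z,\beta(s,a_s)\rangle\ge(\Lambda-2kq)\lambda_s=2\lambda_s>\theta.
\]

\medskip\noindent{\bf The dataset.}
Choose $s\in\{0,1\}$, $a\in A$ and $w^0,w^1\in[100]^N$ uniformly and independently, and let $\omega=(s,a)$. The coalition holds the pins $(s,i,a_i)$ for $i\in[k]$, and all the pins $(1-s,i,\sigma)$. These are at most $4kq=O(\sqrt n)$ examples. The dataset $S$ lists these pins in lexicographic order, then the anchor, and then the blockers $\beta(s',(u,w^{s'}_u))$ with label 0, ordered by $(s',u)\in\{0,1\}\times[N]$. Its length is at most $n$.

Call the outcome \emph{good} if $a\ne(u,w^s_u)$ for all $u$. This has probability $0.99$. In that case $S$ is valid, since it is consistent with the halfspace that has $(\lambda_s,v_s)=(1,a)$, all other weights zero, and $\theta=0$.

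\medskip\noindent{\bf The requests.}
For $x\in A$, let $I_x$ delete the pins $(1-s,i,\sigma)$ with $\sigma\ne x_i$, and let $T_x$ be the remaining dataset. If the outcome is not good, set $\phi\equiv0$. Otherwise run $\Learn(S)$ once, and let $\phi(x)$ be the probability that the model returned on request $I_x$ labels $\beta(1-s,x)$ by 0. As before, $\phi$ lies in a family of at most $2^{B+1}$ functions determined by $\omega$, now with $B=C_s+4kqC_t$.

If $x=(u,w^{1-s}_u)$, then $\beta(1-s,x)$ appears in $T_x$ with label 0. By accuracy and retraining,
\[
\Ex\Big[\frac1N\sum_u\phi(u,w^{1-s}_u)\Big]\ge0.99\,(1-2\gamma)>0.79.
\]

Now let $x\in A$ be uniform and independent of everything else, and put $a_s=a$ and $a_{1-s}=x$. The sequence $T=T_x$ is a function of $(a_0,a_1,w^0,w^1)$, and $s$ is independent of this tuple. If $T$ is valid, then $\Learn(T)$ returns a consistent halfspace with probability at least $1-\gamma$, so the claim gives
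\[
f_T(\beta(0,a_0))+f_T(\beta(1,a_1))\le1+\gamma.
\]
Good outcomes make $T$ valid. By the retraining condition, and then by averaging over $s$,
\[
\Ex\,\phi(x)\le\gamma+\Ex\Big[\mathbf 1[T\text{ is valid}]\cdot f_T\big(\beta(1-s,a_{1-s})\big)\Big]\le\gamma+\frac{1+\gamma}2=0.65.
\]
The vector $w^{1-s}$ is uniform and independent of $\omega$. Lemma~\ref{lem:memory} with $\eta=0.14$ gives $C_s+4kqC_t+1\ge0.039N$. Since $q=O(n^{1/(k-2)})$ and $k-2=\lfloor d/2\rfloor-3$, the theorem follows.
\end{proof}

\end{document}
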